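# On Bayesian Consistency with Paired Priors

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Walker and Hjort (2001) obtained Hellinger consistency from Kullback–Leibler support alone by using a data-dependent prior, or equivalently the square root of the likelihood. We show, for independent and identically distributed observations, that the full likelihood can be kept if the prior is multiplied by an explicit weight which depends on the sample size but not on the data. The support condition needed is strictly weaker. The worst-case constant in the exponential rate is determined exactly, and can be raised from 1/2 to any number below 1. The same posterior obeys a finite-sample risk bound involving only prior mass and, in regular parametric families, the Bernstein–von Mises theorem with the efficient variance.

KEYWORDS: Bayes nonparametrics, consistency, fractional posterior, prior mass, rates of convergence.

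## 1. Introduction

Likelihood methods for density estimation need protection against densities which fit the sample by accident. For a Bayesian procedure the natural requirement is condition (A), that the prior $\Pi$ charges every Kullback–Leibler neighbourhood of the true density. This gives weak consistency (Schwartz, 1965), but not Hellinger consistency; see Barron (1988) and Barron, Schervish and Wasserman (1999), hereafter BSW.

The usual remedy is to ask more of $\Pi$. Entropy conditions are imposed by BSW, by Ghosal, Ghosh and Ramamoorthi (1999) and, for rates, by Ghosal, Ghosh and van der Vaart (2000). Walker (2004) imposes a summability condition. For particular priors such conditions can be dispensed with, as Bariletto and Walker (2026) show for certain normal mixtures.

Walker and Hjort (2001), hereafter WH, changed the posterior instead. They took the square root of the likelihood, which amounts to using a data-dependent prior. Their Theorem 1 shows that, under (A) alone, the resulting pseudo-posterior almost surely puts mass at most $\exp\{-\frac12 n\varepsilon^2+o(n)\}$ outside the Hellinger ball of radius $\varepsilon$. For every power $\alpha\in(0,1)$ of the likelihood there are now risk bounds depending only on prior mass (Zhang, 2006; Bhattacharya, Pati and Yang, 2019; Grünwald and Mehta, 2020).

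These fractional posteriors give up Bayes' theorem, and their variance is too large by the factor $1/\alpha$, so that credible sets need a correction (L'Huillier, Travis, Castillo and Ray, 2023). The constructions of Baraud and Birgé (2020) and Baraud (2024) work with the prior mass of Hellinger balls, but replace the likelihood by robust test statistics.

Can the guarantees of the fractional posterior be had, starting from an arbitrary $\Pi$, with the full likelihood and a prior which does not look at the data? Exponential consistency by itself follows from the entropy theorems if $\Pi$ is truncated to slowly growing compact sets. Such truncation, however, may discard the prior mass on which the rates depend.

In this paper we give a positive answer through one explicit reweighting of $\Pi$, with a tuning constant $a>0$.

- Under a condition (M), strictly weaker than (A), the mass outside the $\varepsilon$-ball is almost surely at most $\exp\{-\gamma n\varepsilon^2+o(n)\}$, where $\gamma=\gamma(a)$ increases to 1 with $a$ (Theorem 1).
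- The constant $\gamma$ is exact in the worst case, whereas no fixed power $\alpha\in(0,1)$ guarantees a constant above $\frac12$ (Theorem 4). There is a prior satisfying (M) for which every fixed power $\alpha\in(0,1]$ gives inconsistency (Theorem 5).
- The risk bound of Zhang (2006) holds, with a larger constant and no entropy condition (Theorem 2). In general no reweighting which is fixed for all $n$ achieves this (Theorem 6).
- In regular parametric families the variance is not inflated (Theorem 3).

Let $x_1,x_2,\ldots$ be independent with density $f_0$ with respect to Lebesgue measure on some region. The symbols $\mathrm E$ and a.s. refer to this law. We assume that $(f,x)\mapsto f(x)$ is jointly measurable. Write

$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad H(f)=H(f,f_0),\qquad D(f)=\int f_0\log(f_0/f),$$

and recall that $H^2(f)\le D(f)$. Put

$$A_\varepsilon=\{f:H(f)>\varepsilon\},\quad B_\varepsilon=A_\varepsilon^c,\quad K_\eta=\{f:D(f)\le\eta\},\quad R_n(f)=\prod_{i=1}^n\frac{f(x_i)}{f_0(x_i)}.$$

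The fractional posterior is $Q^n_\alpha(\mathrm df)\propto R_n^\alpha(f)\,\Pi(\mathrm df)$, so that $Q^n_{1/2}$ is that of WH and $Q^n_1$ is the ordinary posterior. We often use the following consequence of Markov's inequality and the Borel–Cantelli lemma:

$$W_n\ge0,\ \ \mathrm EW_n\le u_n\quad\Longrightarrow\quad W_n\le n^2u_n\ \text{ for all large } n,\text{ a.s.}\tag{1}$$

Section 2 defines the posterior and proves consistency and the risk bound. Section 3 treats particular priors, including those which show that the results are sharp.

## 2. A consistent sequence of true posteriors

Fix $a>0$. Define $b\in(0,1)$ and $\gamma=\gamma(a)$ by

$$a=1/b-b,\qquad \gamma=1-b.$$

Thus $\gamma>\frac12$ when $a>\frac32$, and $\gamma\to1$ as $a\to\infty$. Let

$$G_n(f,g)=\exp\{-anH^2(f,g)\},\qquad w_n(f)=\int G_n(f,g)\,\Pi(\mathrm dg),$$

so that $0<w_n\le1$. The *paired prior* is proportional to $w_n(f)\,\Pi(\mathrm df)$. Its posterior is

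$$P^n(\mathrm df)=\frac{R_n(f)\,w_n(f)\,\Pi(\mathrm df)}{L_n},\qquad L_n=\int R_nw_n\,\mathrm d\Pi .$$

Since $w_n$ does not involve the data, $P^n$ is a true posterior in the terminology of WH.

The whole sequence can also be obtained from a single prior. Adjoin a point $\dagger$ to the sample space, and draw $f$ and $g$ independently from $\Pi$. Let each observation come from $f$ with probability $\exp\{-aH^2(f,g)\}$, and equal $\dagger$ otherwise. For a sample in which $\dagger$ does not occur, the marginal posterior of $f$ is $P^n$.

The weight penalises densities which have little prior mass near them. At an atom of mass $p$ it decreases to $p$, so for a discrete prior the masses are in the limit squared. In this sense the construction is a continuous counterpart of the doubled code lengths of Barron and Cover (1991) and Zhang (2006, Section 4), and of the square-root summability of Walker (2004).

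Our support condition is a local form of the merging condition of Barron (1988):

$$\liminf_{n\to\infty}\frac1n\log\int_{B_r}R_n\,\mathrm d\Pi\ge0\quad\text{a.s., for every } r>0.\tag{M}$$

Condition (A) implies (M). Indeed, for $0<\eta\le r^2$ we have $K_\eta\subset B_r$. With $\nu=\Pi(\cdot\mid K_\eta)$, Jensen's inequality gives

$$\log\int_{B_r}R_n\,\mathrm d\Pi\ge\log\Pi(K_\eta)+\sum_{i=1}^n\int\log\frac{f(x_i)}{f_0(x_i)}\,\nu(\mathrm df).\tag{2}$$

The summands are integrable, because $\int f_0|\log(f/f_0)|\le D(f)+2$, and their mean is at least $-\eta$. Apply the strong law and let $\eta\to0$.

We need two lemmas. The first concerns a robust version of the square-root likelihood ratio. Clipping a likelihood ratio goes back to Huber (1965), and moving a square-root density towards its competitor is the device used in Birgé (2013). The combination below is chosen to give the exact constant.

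LEMMA 1. For a density $g$, define on $\mathcal X_0=\{f_0>0\}$

$$t_g=\max\bigl\{b,\ b^2+(1-b^2)\sqrt{g/f_0}\bigr\}.$$

Then for every density $f$,

$$\int_{\mathcal X_0}f_0t_g\ \int_{\mathcal X_0}\frac f{t_g}\le\exp\{-\gamma H^2(f)+aH^2(f,g)\}.$$

PROOF. For $p,v\ge0$ let $s=b^2+(1-b^2)v$ and $t=\max(b,s)$. We claim that

$$t+p^2/t\le1+p^2-\gamma(p-1)^2+a(p-v)^2.\tag{3}$$

On substituting for $a$ and $\gamma$, the right side becomes

$$b^{-1}\{b^2+(1-b^2)v^2+p^2-2p(s-b)\}.$$

If $s\le b$, this is at least $b+p^2/b$, as required. If $s>b$, use $b^2+(1-b^2)v^2\ge s^2$, which holds by convexity. The expression is then at least

$$2p+(p-s)^2/b\ge2p+(p-s)^2/s=s+p^2/s.$$

This proves (3).

Take $p=\sqrt{f/f_0}$ and $v=\sqrt{g/f_0}$, and multiply by $f_0$. On $\mathcal X_0$ we obtain

$$f_0t_g+f/t_g\le f_0+f-\gamma(\sqrt f-\sqrt{f_0})^2+a(\sqrt f-\sqrt g)^2 .$$

The right side is nonnegative off $\mathcal X_0$. Hence the sum of the two integrals in the lemma is at most $2-\gamma H^2(f)+aH^2(f,g)$. The inequality $xy\le e^{x+y-2}$ for $x,y\ge0$ finishes the proof. ∎

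The argument of WH rests on the bound $\mathrm E\int e^{nH^2/2}R_n^{1/2}\,\mathrm d\Pi\le1$. The next lemma shows that the weight $w_n$ allows the square root to be taken outside the integral, where it no longer alters the posterior. As in Baraud (2024), robust test statistics are integrated against the prior, but here they appear only in the proof. Part (ii) adapts the localisation in Zhang (2006).

LEMMA 2. The following hold for every $\Pi$, $f_0$ and $n$.

(i) If $V_n=\int e^{\gamma nH^2}R_nw_n\,\mathrm d\Pi$, then $\mathrm EV_n^{1/2}\le1$.

(ii) Let $\kappa=\frac14\gamma(a/2)$ and $m_n=\int e^{-\kappa nH^2}\,\mathrm d\Pi$. If $V_n^*=\int e^{\kappa nH^2}R_nw_n\,\mathrm d\Pi$, then $\mathrm E(V_n^*)^{1/2}\le m_n$.

PROOF. (i) Let $c_g=\int_{\mathcal X_0} f_0t_g$, which lies in $[b,2]$, and put

$$T_g=\prod_{i=1}^n\frac{t_g(x_i)}{c_g},\qquad Z=\int T_g\,\Pi(\mathrm dg).$$

Then $\mathrm EZ=1$. By independence and Lemma 1,

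$$\mathrm E\{R_n(f)/T_g\}=\Bigl(c_g\int_{\mathcal X_0}f/t_g\Bigr)^n\le e^{-\gamma nH^2(f)}/G_n(f,g).\tag{4}$$

The Cauchy–Schwarz inequality gives $w_n(f)^2\le Z\int G_n^2(f,g)\,T_g^{-1}\,\Pi(\mathrm dg)$. Therefore $V_n\le ZY$, where

$$Y=\iint e^{\gamma nH^2(f)}\,\frac{R_n(f)}{T_g}\,\frac{G_n^2(f,g)}{w_n(f)}\,\Pi(\mathrm dg)\,\Pi(\mathrm df).$$

By (4) and Fubini's theorem,

$$\mathrm EY\le\iint\frac{G_n(f,g)}{w_n(f)}\,\Pi(\mathrm dg)\,\Pi(\mathrm df)=1 .$$

Thus $\mathrm EV_n^{1/2}\le(\mathrm EZ\,\mathrm EY)^{1/2}\le1$.

(ii) Apply (i) with $a/2$ in place of $a$, and with the probability measure $m_n^{-1}e^{-\kappa nH^2}\Pi$ in place of $\Pi$. The variable in (i) becomes

$$m_n^{-2}\iint R_n(f)\exp\bigl[n\{3\kappa H^2(f)-\kappa H^2(g)-\tfrac12aH^2(f,g)\}\bigr]\,\Pi(\mathrm dg)\,\Pi(\mathrm df).$$

We have $H^2(g)\le2H^2(f)+2H^2(f,g)$. Also $2\kappa\le a/2$, since $\gamma(a)\le a$ for every $a$. So the expression in braces is at least $\kappa H^2(f)-aH^2(f,g)$, and the variable is at least $m_n^{-2}V_n^*$. ∎

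THEOREM 1. (i) If (M) holds, and in particular if (A) holds, then a.s., for every $\varepsilon>0$,

$$\limsup_{n\to\infty}\frac1n\log P^n(A_\varepsilon)\le-\gamma\varepsilon^2 .$$

(ii) If (M) fails, there is a density $g$ such that the paired posterior built from $\frac12(\Pi+\delta_g)$ is not a.s. Hellinger consistent.

Consequently (M) is necessary and sufficient for a.s. Hellinger consistency of the paired posteriors of all priors which are bounded below by a positive multiple of $\Pi$.

PROOF. (i) By Lemma 2 and (1), $V_n\le n^4$ for all large $n$, a.s. For such $n$,

$$P^n(A_\varepsilon)\le n^4e^{-\gamma n\varepsilon^2}/L_n .$$

Condition (M) forces $\Pi(B_r)>0$. For $f\in B_r$ the triangle inequality gives $w_n(f)\ge\Pi(B_r)e^{-4anr^2}$. Hence

$$L_n\ge\Pi(B_r)\,e^{-4anr^2}\int_{B_r}R_n\,\mathrm d\Pi,$$

and $\liminf n^{-1}\log L_n\ge-4ar^2$ a.s. Let $r\to0$ along a sequence.

(ii) There are $r,c>0$ such that, with positive probability, $\int_{B_r}R_n\,\mathrm d\Pi<e^{-nc}$ infinitely often. Choose $g$ with $0<D(g)<c$, for instance by mixing $f_0$ with a small amount of another density. Let $0<\varepsilon<\min\{r,H(g)\}$.

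For the prior $\frac12(\Pi+\delta_g)$ we have $w_n\le1$ and $w_n(g)\ge\frac12$, so

$$\frac{P^n(B_\varepsilon)}{P^n(\{g\})}\le\frac{2\int_{B_r}R_n\,\mathrm d\Pi}{R_n(g)} .$$

Since $n^{-1}\log R_n(g)\to-D(g)>-c$ a.s., it follows that $\liminf P^n(B_\varepsilon)=0$ with positive probability.

The last assertion holds because (M) passes from $\Pi$ to any prior bounded below by a positive multiple of it. ∎

The Bayes estimator is $f^n(x)=\int f(x)\,P^n(\mathrm df)$. By convexity $H^2(f^n)\le\int H^2\,\mathrm dP^n$, so $H(f^n)\to0$ a.s. under (M). The next result bounds the risk of both the posterior and the estimator. We write $\mathrm{KL}(\nu,\Pi)=\int\log(\mathrm d\nu/\mathrm d\Pi)\,\mathrm d\nu$.

THEOREM 2. For every $\Pi$, $f_0$ and $n$, and every probability measure $\nu\ll\Pi$ for which the right side is finite,

$$\gamma\,\mathrm E\int H^2\,\mathrm dP^n\le(1+2a)\int D\,\mathrm d\nu+\frac2n\,\mathrm{KL}(\nu,\Pi).$$

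The inequality also holds with $\kappa$ in place of $\gamma$ and $\mathrm{KL}(\nu,\Pi)+\log m_n$ in place of $\mathrm{KL}(\nu,\Pi)$.

PROOF. Write $L_n$ as a double integral and apply Jensen's inequality under $\nu\otimes\nu$:

$$\log L_n\ge\int\log R_n\,\mathrm d\nu-an\iint H^2(f,g)\,\nu(\mathrm df)\,\nu(\mathrm dg)-2\,\mathrm{KL}(\nu,\Pi).$$

The first term is integrable with mean $-n\int D\,\mathrm d\nu$. In particular $L_n>0$ a.s. Expanding the square in $L^2$ gives

$$\iint H^2(f,g)\,\mathrm d\nu\,\mathrm d\nu=2\int H^2\,\mathrm d\nu-2\Bigl\|\int(\sqrt f-\sqrt{f_0})\,\nu(\mathrm df)\Bigr\|_2^2\le2\int D\,\mathrm d\nu .$$

By Jensen's inequality under $P^n$,

$$\gamma n\int H^2\,\mathrm dP^n\le\log V_n-\log L_n\le2(V_n^{1/2}-1)-\log L_n .$$

Take expectations and use Lemma 2(i). For the second assertion argue in the same way with $V_n^*/m_n^2$ and Lemma 2(ii). ∎

Taking $\nu=\Pi(\cdot\mid K_\eta)$ gives

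$$\mathrm E\int H^2\,\mathrm dP^n\le\frac{2(1+a)}\gamma\,r_n(f_0),\qquad r_n(f_0)=\inf_{\eta>0}\Bigl\{\eta+\frac1n\log\frac1{\Pi(K_\eta)}\Bigr\}.\tag{5}$$

Thus the single condition $\Pi(K_{\varepsilon_n^2})\ge e^{-n\varepsilon_n^2}$ yields the Hellinger rate $\varepsilon_n$. The construction of $P^n$ does not use $\varepsilon_n$.

REMARK. The theorem of WH and the case (A) of Theorem 1(i) are the endpoints of one family. For $\frac12\le\alpha\le1$ consider the distribution proportional to $R_n^\alpha w_n^{2\alpha-1}\Pi$, and put $c_\alpha=1-\alpha+(2\alpha-1)\gamma$. By Hölder's inequality,

$$\int e^{c_\alpha nH^2}R_n^\alpha w_n^{2\alpha-1}\,\mathrm d\Pi\le\Bigl(\int e^{nH^2/2}R_n^{1/2}\,\mathrm d\Pi\Bigr)^{2-2\alpha}V_n^{2\alpha-1},$$

which is at most $n^4$ for all large $n$, a.s. Under (A) the denominator is handled as before, using (2) with $R_n^\alpha$. So the conclusion of Theorem 1(i) holds with $c_\alpha$ in place of $\gamma$. The choice $\alpha=\frac12$ is the result of WH.

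## 3. Illustrations

We first apply the results to familiar priors. We then construct priors which show what can and cannot be improved.

**3.1 Priors with known local mass.** Consider the dyadic Pólya-tree on $[0,1]$ with $\mathrm{be}(c_k,c_k)$ variables at level $k$. It satisfies (A) when $\sum_kc_k^{-1/2}<\infty$ and $\int f_0\log f_0<\infty$ (BSW, Section 3.2), so Theorem 1 applies.

Similarly, any lower bound on $\Pi(K_\eta)$ obtained for use with a fractional posterior can be inserted in (5). Examples are the bounds for heavy-tailed series priors in Agapiou and Castillo (2024). The conclusion concerns $P^n$, and does not settle their conjecture about the unmodified posterior.

**3.2 Parametric families.** Let $\Pi$ be induced by a Lebesgue density $\pi$ on $\Theta\subset\mathbb R^d$, and let $f_0=f_{\theta_0}$ with $\theta_0$ interior to $\Theta$. We call the problem regular if the following conditions hold.

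- The density $\pi$ is continuous and positive at $\theta_0$.
- For a square-integrable score $\dot\ell$ with nonsingular $I=\int\dot\ell\dot\ell^{\mathsf T}f_0$,
$$\bigl\|\sqrt{f_\theta}-\sqrt{f_0}-\tfrac12(\theta-\theta_0)^{\mathsf T}\dot\ell\sqrt{f_0}\bigr\|_2=o(|\theta-\theta_0|).$$
- For every $\delta>0$, $\inf_{|\theta-\theta_0|\ge\delta}H(f_\theta)>0$.

The existence of uniformly consistent tests is not assumed. Put $\Delta_n=n^{-1/2}\sum_{i=1}^n\dot\ell(x_i)$.

THEOREM 3. In a regular problem, the total variation distance between the law of $\sqrt n(\theta-\theta_0)$ under $P^n$ and $N(I^{-1}\Delta_n,I^{-1})$ tends to zero in probability.

PROOF. There are $c,\delta>0$ such that $H(f_\theta)\ge c\min(|\theta-\theta_0|,\delta)$ for all $\theta$, and such that $\pi$ is bounded within distance $\delta$ of $\theta_0$. Hence $m_n=O(n^{-d/2})$, and Lemma 2(ii) gives $n^dV_n^*=O_P(1)$.

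Write $f_{n,h}=f_{\theta_0+h/\sqrt n}$ and

$$v_n(h)=n^{d/2}w_n(f_{n,h})=\int\exp\{-anH^2(f_{n,h},f_{n,u})\}\,\pi(\theta_0+u/\sqrt n)\,\mathrm du .$$

If $h_n\to h$, then $nH^2(f_{n,h_n},f_{n,u})\to\frac14(h-u)^{\mathsf T}I(h-u)$. Moreover, uniformly in $u$,

$$nH^2(f_{n,h_n},f_{n,u})\ge\tfrac12c^2\min(|u|^2,n\delta^2)-O(1).$$

The range $|u|>\delta\sqrt n$ therefore contributes an exponentially small amount, and dominated convergence applies to the rest. So $v_n$ converges uniformly on compact sets to the constant

$$v=\pi(\theta_0)\int\exp(-\tfrac14au^{\mathsf T}Iu)\,\mathrm du>0.$$

The posterior density of $h=\sqrt n(\theta-\theta_0)$ is proportional to

$$q_n(h)=R_n(f_{n,h})\,v_n(h)\,\pi(\theta_0+h/\sqrt n).$$

We compare it with $q_n^*(h)=v\,\pi(\theta_0)\lambda_n(h)$, where $\lambda_n(h)=\exp(h^{\mathsf T}\Delta_n-\frac12h^{\mathsf T}Ih)$.

By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), $\Delta_n$ converges in law to $N(0,I)$, and $R_n(f_{n,h})-\lambda_n(h)\to0$ in probability for each $h$. The variables $R_n(f_{n,h})$ are nonnegative, have mean at most 1, and converge in law to a variable of mean 1. They are therefore uniformly integrable. For fixed $C$ and $C'$, dominated convergence in $h$ now gives

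$$\mathrm E\Bigl[1\{|\Delta_n|\le C'\}\int_{|h|\le C}|R_n(f_{n,h})-\lambda_n(h)|\,\mathrm dh\Bigr]\to0 .$$

Since $\Delta_n$ is tight, $\int_{|h|\le C}|q_n-q_n^*|\to0$ in probability.

When $\delta\sqrt n\ge C$, the tail satisfies

$$\int_{|h|>C}q_n\le e^{-\kappa c^2C^2}\,n^dV_n^* .$$

This is small in probability for large $C$, uniformly in large $n$, and so is $\int_{|h|>C}q_n^*$. Thus $\int|q_n-q_n^*|\to0$ in probability. Finally, $\int q_n^*$ is bounded away from zero, and $q_n^*$ is proportional to the stated normal density. ∎

**3.3 Oscillating densities and the exact exponent.** In this and the next subsection $f_0$ is uniform on $[0,1)$. We use the mechanism of the counter-example in Barron (1988) and BSW, in which a mixture of rapidly oscillating densities imitates its mean.

Let $\phi$ be a density on $[0,1)$, extended with period 1. Divide $[0,1)$ into $J$ equal cells. For $s\in[0,1)^J$ define $\phi_s(x)=\phi(Jx+s_j)$ on the $j$th cell. This is a density, and $H(\phi_s)=H(\phi)$.

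Let $j(i)$ be the cell containing $x_i$. If the observations lie in distinct cells and $s$ is uniformly distributed, then the points

$$y_i=Jx_i+s_{j(i)}\pmod 1$$

are independent and uniform. For $J\ge n^4$, the probability that two of $x_1,\ldots,x_n$ share a cell is at most $n^{-2}$.

THEOREM 4. (i) Let $a>0$ and $c>\gamma(a)$. There are a prior satisfying (A) and an $\varepsilon>0$ such that $\liminf n^{-1}\log P^n(A_\varepsilon)>-c\varepsilon^2$ a.s.

(ii) Let $0<\alpha<1$ and $c>\min(\alpha,1-\alpha)$. There are a prior satisfying (A) and an $\varepsilon>0$ such that $\liminf n^{-1}\log Q_\alpha^n(A_\varepsilon)>-c\varepsilon^2$ a.s.

PROOF. In both parts we take

$$\Pi=\tfrac12\delta_{f_0}+\sum_{n\ge1}\pi_n\Lambda_n,\qquad \pi_n=\frac1{2n(n+1)},$$

where $\Lambda_n$ uses $J=n^4$ cells. Condition (A) is clear. By (1), the denominators of $P^n$ and $Q^n_\alpha$ are at most $n^2$ for all large $n$, a.s. For $0<\delta<1$ let $\psi=(1-\delta)^{-1}1_{[\delta,1)}$.

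We begin with (ii). Let $\Lambda_n$ be the law of $\phi_s$ for uniform $s$. Then $\int R_n^\alpha\,\mathrm d\Lambda_n=(\int\phi^\alpha)^n$ for all large $n$, a.s. For $\varepsilon<H(\phi)$, the lower limit in (ii) is therefore at least $\log\int\phi^\alpha$.

It remains to choose $\phi$ so that $-H^{-2}(\phi)\log\int\phi^\alpha<c$, and then to take $\varepsilon$ close to $H(\phi)$. For $\phi=\psi$ we have $\int\phi^\alpha=(1-\delta)^{1-\alpha}$, and the ratio tends to $1-\alpha$ as $\delta\to0$. For $\phi=1-\delta+(\delta/\tau)1_{[0,\tau)}$ we have $\int\phi^\alpha\to(1-\delta)^\alpha$ as $\tau\to0$, and the ratio then tends to $\alpha$ as $\delta\to0$. This proves (ii).

For (i), put $\delta'=b^2\delta$. For $z\in[0,1)$ define the density

$$\phi^z(y)=\begin{cases}(1-\delta')/(1-\delta),&y\ge\delta,\\ \delta'/\delta^2,&y<\delta\ \text{ and }\ (y/\delta+z)\bmod1<\delta,\\ 0,&\text{otherwise.}\end{cases}$$

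Its average over $z$ equals $\delta'/\delta$ on $[0,\delta)$. For $s,z\in[0,1)^J$ let $f_{s,z}(x)=\phi^{z_j}(Jx+s_j)$ on the $j$th cell. The distances

$$h_0^2=H^2(f_{s,z})=2\bigl\{1-\sqrt{(1-\delta)(1-\delta')}-\delta\sqrt{\delta'}\bigr\},\qquad h_1^2=H^2(f_{s,z},\psi_s)=2\bigl(1-\sqrt{1-\delta'}\bigr)$$

do not depend on $s$, $z$ or $J$.

Let $\beta_k$ and $\beta_k'$ be the binomial probabilities of $k$ successes in $n$ trials, with success probabilities $\delta$ and $\delta'$ respectively. Then

$$\sum_{k=0}^n\sqrt{\beta_k\beta_k'}=\rho^n,\qquad\rho=\sqrt{\delta\delta'}+\sqrt{(1-\delta)(1-\delta')}.$$

So we can fix $k=k(n)$ with $\beta_k\beta_k'\ge\rho^{2n}/(n+1)^2$. Call $s$ good for the sample if exactly $k$ of the $y_i$ lie in $[0,\delta)$.

We choose a list of shifts by the random coding argument of information theory. Draw $S=\lceil n/\beta_k\rceil\le2n/\beta_k$ independent uniform shifts. For a sample lying in distinct cells, the chance that none is good is $(1-\beta_k)^S\le e^{-n}$. By Fubini's theorem there is a fixed list such that, with probability at least $1-n^{-2}-e^{-n}$, the sample lies in distinct cells and some member of the list is good. By the Borel–Cantelli lemma this happens for all large $n$, a.s.

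To define $\Lambda_n$, pick $s$ uniformly from this list. With probability $\frac12$ return $\psi_s$, and otherwise return $f_{s,z}$ with $z$ uniform. For $s$ in the list, the atom at $\psi_s$ gives

$$w_n(f_{s,z})\ge\frac{\pi_n}{2S}\,e^{-anh_1^2}.$$

For a good $s$ and a sample in distinct cells, the average of $R_n(f_{s,z})$ over $z$ is $\beta_k'/\beta_k$. Hence, for $\varepsilon<h_0$ and all large $n$,

$$\int_{A_\varepsilon}R_nw_n\,\mathrm d\Pi\ge\Bigl(\frac{\pi_n}{2S}\Bigr)^2e^{-anh_1^2}\,\frac{\beta_k'}{\beta_k}\ge\Bigl\{\frac{\pi_n}{4n(n+1)}\Bigr\}^2\rho^{2n}e^{-anh_1^2}.$$

The lower limit in (i) is thus at least $2\log\rho-ah_1^2$. As $\delta\to0$,

$$\frac{-2\log\rho+ah_1^2}{h_0^2}\to\frac{(1-b)^2+ab^2}{1+b^2}=1-b=\gamma .$$

Take $\delta$ small and $\varepsilon$ close to $h_0$. ∎

**3.4 A prior for which every power fails.** We now show that (M) is strictly weaker than (A), and that the theorem of WH does not extend to it.

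THEOREM 5. There is a prior satisfying (M) at the uniform density, and an $\varepsilon>0$, such that $Q_\alpha^n(A_\varepsilon)\to1$ a.s. for each fixed $\alpha\in(0,1]$.

PROOF. For $k\ge1$ put $\tau_k=e^{-2k}$, $\phi=\tau_k^{-1}1_{[0,\tau_k)}$ and $J=k^8$. For $0<\delta\le1$, let $\Lambda_{k,\delta}$ be the law, for uniform $s$, of the density equal to $\phi_s(x/\delta)$ on $[0,\delta)$ and to 1 elsewhere. These densities have $H^2=2\delta(1-e^{-k})$. With $\delta_k=k^{-1/4}$ and $g(x)=2x$, let

$$\Pi=\tfrac13(\delta_g+\Pi_1+\Pi_2),\qquad\Pi_1=\sum_k2^{-k}\Lambda_{k,\delta_k},\qquad\Pi_2=\sum_k\frac{\Lambda_{k,1}}{k(k+1)} .$$

Take $0<\varepsilon<\min\{1,H(g)\}$, so that $\delta_g$ and $\Pi_2$ are carried by $A_\varepsilon$. Statements about the sample below hold for all large $n$, a.s.

For $k=\lceil\sqrt n\rceil$ no two observations share a cell, so $\int R_n\,\mathrm d\Lambda_{k,\delta_k}=\int R_n\,\mathrm d\Lambda_{k,1}=1$. The first equality gives (M), since $\delta_k\to0$ and $2^{-k}=e^{-o(n)}$. The second shows that $\int R_n\,\mathrm d\Pi_2$ is at least a constant multiple of $1/n$.

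The components with $k\le n^{1/10}$ have zero likelihood. Indeed $\tau_k<\frac14$, so the likelihood vanishes for every $s$ once each quarter of the first cell contains an observation. Each quarter has length at least $k^{-9}/4$. The probability that one of these quarters is empty is at most $8n^{1/10}\exp(-n^{1/10}/4)$, which is summable.

It follows from (1) that $\int R_n\,\mathrm d\Pi_1\le n^22^{1-n^{1/10}}$. This is negligible in comparison with $\int R_n\,\mathrm d\Pi_2$, which proves the case $\alpha=1$.

Now let $\alpha<1$, and let $N_k$ count the observations in $[0,\delta_k)$. For $k\le n^2$, Chernoff's inequality bounds the probability of $N_k<n\delta_k/2$ by $\exp(-\sqrt n/8)$. Hence $N_k\ge n\delta_k/2$ for all such $k$. Given $N_k$, the mean of $\int R_n^\alpha\,\mathrm d\Lambda_{k,\delta_k}$ is $\tau_k^{(1-\alpha)N_k}$. So for $k>n^{1/10}$,

$$\mathrm E\Bigl[1\{N_k\ge n\delta_k/2\}\int R_n^\alpha\,\mathrm d\Lambda_{k,\delta_k}\Bigr]\le e^{-(1-\alpha)nk^{3/4}}\le\exp\{-(1-\alpha)n^{43/40}\}.$$

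The same bound holds for $\mathrm E\int R_n^\alpha\,\mathrm d\Lambda_{k,1}=\tau_k^{(1-\alpha)n}$. The terms of $\Pi_1$ with $k>n^2$ contribute at most $2^{-n^2}$ in expectation. By (1),

$$n^{-1}\log\int R_n^\alpha\,\mathrm d(\Pi_1+\Pi_2)\to-\infty\quad\text{a.s.}$$

Since $n^{-1}\log R_n^\alpha(g)\to-\alpha D(g)>-\infty$, we conclude that $Q_\alpha^n(\{g\})\to1$. ∎

For this prior, Theorem 1 shows that $P^n$ is exponentially consistent.

**3.5 Fixed reweightings.** The weight $w_n$ depends on $n$. If the prior is to remain absolutely continuous with respect to $\Pi$, this cannot in general be avoided in (5).

THEOREM 6. There is a prior $\Pi$ with the following property. For every prior $\Pi'\ll\Pi$ and every constant $C$, there are $n$ and $f_0$ such that

$$\mathrm E\int H^2(f)\,\Pi'(\mathrm df\mid x_1,\ldots,x_n)>C\,r_n(f_0),$$

where $r_n$ is computed from $\Pi$.

PROOF. Take disjoint intervals $I_k\subset[0,1)$ of lengths $\ell_k$, and divide $I_k$ into $n_k^4$ equal cells. Under $\Pi$, the density $f$ equals 1 off these intervals and is chosen independently on each of them. With probability $1/(k+1)$ it is flat on $I_k$, meaning equal to 1. Otherwise it takes the values $\frac12$ and $\frac32$ on the two halves of each cell, in an order decided by independent fair coins.

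Let $\omega_k$ be the least positive prior probability of a configuration on $I_1,\ldots,I_{k-1}$, with $\omega_1=1$. Starting from $\ell_1=\frac12$, choose recursively an integer $n_k$ and then $\ell_{k+1}$ so that

$$n_k\ge k\ell_k^{-1}\log\{(k+1)/\omega_k\},\qquad\ell_{k+1}=\ell_k/(2kn_k).$$

The intervals after $I_k$ have total length at most $\ell_k/(kn_k)$.

Let $f^{(k)}$ equal $f$ on $I_1,\ldots,I_{k-1}$ and 1 elsewhere, and suppose that $f_0=f^{(k)}$. The densities agreeing with $f_0$ on $I_1,\ldots,I_k$ have $D\le\ell_k/k$ and total prior mass at least $\omega_k/(k+1)$. Hence

$$r_{n_k}(f^{(k)})\le2\ell_k/k.\tag{6}$$

Let $\Pi_k'$ have the law of $\Pi'$ on the first $k-1$ intervals and, independently, that of $\Pi$ on the rest. Its density with respect to $\Pi$ is the conditional expectation of $\mathrm d\Pi'/\mathrm d\Pi$ given those $k-1$ intervals. By martingale convergence, $\Pi_k'\to\Pi'$ in total variation.

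Consider three laws for a sample of size $n_k$. Let $\mu_k$ and $\mu_k'$ be the marginal laws under $\Pi'$ and $\Pi_k'$. Let $\mu_k''$ be obtained by drawing $f$ from $\Pi'$ and sampling from $f^{(k)}$.

The densities of $\mu_k'$ and $\mu_k''$ agree whenever no observation falls in an interval after $I_k$ and no two share a cell of $I_k$. This event has $\mu_k''$-probability at least $1-k^{-1}-n_k^{-2}$. Therefore the total variation distance between $\mu_k$ and $\mu_k''$ tends to zero.

The $\Pi'$-posterior probability of being flat on $I_k$ has $\mu_k$-mean $\Pi'(\text{flat on }I_k)$. This tends to zero because $\Pi'\ll\Pi$, and so the $\mu_k''$-mean tends to zero as well. For large $k$ there is thus an $f_0$ of the form $f^{(k)}$ under which this posterior probability has mean at most $\frac12$.

Any density from $\Pi$ which is not flat on $I_k$ has $H^2\ge c_0\ell_k$, where $c_0=2-\sqrt{1/2}-\sqrt{3/2}>0$. The risk at this $f_0$ is at least $c_0\ell_k/2$. Compare with (6) and let $k\to\infty$. ∎

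## 4. Discussion

WH used the data to lower the weight of densities which follow the sample too closely. Lemma 2 shows that the prior itself contains enough information for this purpose: it suffices to weight each density by the prior mass near it. In a regular parametric family the weight is asymptotically constant on the scale of the posterior, which is why efficiency is retained.

The method has costs. Sampling involves a pair of densities and their Hellinger distance. The constants in Theorem 2 exceed those of Zhang (2006, Corollary 3.1) for $Q^n_{1/2}$, and they grow without bound as $a$ is increased to bring $\gamma$ near 1.

The results concern $P^n$, and leave the unmodified posterior subject to the known counter-examples. Nor do they give consistency on the whole Hellinger support, as is possible when the likelihood is replaced in the manner of Baraud (2024). Theorem 1(ii) identifies (M) as the weakest sufficient condition for the paired posterior among those which, like (A), survive mixing with another prior.
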